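# A Short Proof of the SoftBoost Iteration Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Warmuth, Glocer and Rätsch showed that SoftBoost, run on $N$ examples with capping parameter $\nu$, comes within $\delta$ of the guaranteed soft margin in at most $\lceil \frac{2}{\delta^2}\ln(N/\nu)\rceil$ iterations. We prove this theorem, with the same constant, by differentiating the algorithm's objective twice along a line segment. The first derivative shows that the algorithm never stops too early. The second derivative, bounded by expanding one square, shows that it stops in time. The proof needs no Bregman projection theory, no Pinsker or Hölder inequality, and no norms. Beyond one-variable calculus it uses only linear programming duality, to translate edges into margins. We also show that the constant 2 cannot be improved.

## 1 Introduction

The generalization error of a voting classifier can be bounded in terms of the margin it attains on most of the training examples [10]. On noisy data this suggests maximizing a *soft margin*, which lets some examples fall short at a linear cost. LPBoost [4] does so by column generation, but may need $\Omega(N)$ iterations [13]. Warmuth, Glocer and Rätsch [13] obtained a bound logarithmic in $N$ for SoftBoost, a capped version of TotalBoost [15]. Bounds of the same order were later proved for entropy regularized LPBoost [14], for a corrective algorithm [12], and for a family of Frank–Wolfe methods [8]. Those analyses concern other updates and do not give the theorem for SoftBoost.

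The proof in [13], which follows [15], tracks the relative entropy between the current and the uniform distribution. The Generalized Pythagorean Theorem converts its increase into a divergence between consecutive distributions. Pinsker's inequality converts that divergence into an $\ell_1$ distance, and Hölder's inequality converts the distance into a difference of edges. The stopping rule is treated by a separate argument. The closest alternative we know is the analysis of non-Euclidean level methods [2, 7]. It follows a similar route, starting from a differentiable objective that is already known to be strongly convex in some norm.

We keep the potential function and the nested feasible sets of [13, 15], and remove the three conversions. Both halves of the theorem are read off from the restriction of the potential to a segment that starts at the current distribution. The derivatives of this restriction are classical. The infinite slope at the boundary underlies the support property of information projections [3], and the second derivative is the quantity estimated in the usual proofs that negative entropy is strongly convex [1, 9]. Our contribution is to apply them directly to the algorithm. The whole analysis then takes little more work than a proof of Pinsker's inequality alone.

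Section 2 fixes the notation. Section 3 states the algorithm, proves the theorem and compares the proof with earlier ones. Section 4 shows that the constant is sharp, and Section 5 concludes.

## 2 Preliminaries

There are $N$ examples $(x_n,y_n)$ with labels $y_n\in\{\pm1\}$. A base hypothesis $h^m$ takes values in $[-1,1]$ and is represented by the vector $\mathbf u^m\in[-1,1]^N$ with $u^m_n=y_nh^m(x_n)$. Its *edge* under a distribution $\mathbf d$ in the probability simplex $\mathcal P^N$ is $\mathbf d\cdot\mathbf u^m$. Fix a real number $\nu\in[1,N]$. We call $\mathbf d$ *capped* if $d_n\le 1/\nu$ for all $n$, and *positive* if $d_n>0$ for all $n$. The uniform distribution $\mathbf d^0$ is both.

The best soft margin of a convex combination of $h^1,\dots,h^t$ is

$$\rho_t^*=\max\Big\{\rho-\frac1\nu\sum_n\psi_n \;:\; \mathbf w\in\mathcal P^t,\ \rho\in\mathbb R,\ \boldsymbol\psi\ge\mathbf 0,\ \sum_{m=1}^t w_mu^m_n\ge\rho-\psi_n\ \text{ for all } n\Big\}.\tag{1}$$

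To form the dual, attach a multiplier $d_n\ge0$ to the $n$-th margin constraint. The variable $\rho$ forces $\sum_n d_n=1$, the variable $\psi_n$ forces $d_n\le1/\nu$, and maximizing over $\mathbf w$ leaves the largest edge. When a linear program and its dual are both feasible, their optima are attained and equal [11]. Hence

$$\rho_t^*=\min_{\mathbf d\text{ capped}}\ \max_{1\le m\le t}\ \mathbf d\cdot\mathbf u^m.\tag{2}$$

The relative entropy to the uniform distribution is

$$\Delta(\mathbf d)=\sum_n d_n\ln(Nd_n),\qquad\text{where } 0\ln0=0.$$

It is continuous and strictly convex, so it has a unique minimizer on every nonempty closed convex subset of $\mathcal P^N$. The inequality $z\ln z\ge z-1$ gives $\Delta(\mathbf d)\ge0=\Delta(\mathbf d^0)$.

**Assumption on the weak learner** Given any capped distribution, the oracle returns a hypothesis whose edge is at least $g$. The algorithm need not know $g$.

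## 3 SoftBoost

We restate the algorithm of [13], giving names to its feasible sets.

---

**Algorithm 1** SoftBoost with accuracy $\delta>0$ and capping parameter $\nu$

1. **Initialize:** $\mathcal C_0$ is the set of capped distributions and $\mathbf d^0$ is uniform.
2. **For** $t=1,2,\dots$

   (a) Query the oracle with $\mathbf d^{t-1}$, receive $h^t$, and put $\widehat\gamma_t=\min_{1\le m\le t}\mathbf d^{m-1}\cdot\mathbf u^m$.

   (b) Put $\mathcal C_t=\{\mathbf d\in\mathcal C_0:\ \mathbf d\cdot\mathbf u^m\le\widehat\gamma_t-\delta\text{ for }1\le m\le t\}$. If this set is nonempty, let $\mathbf d^t$ minimize $\Delta$ on it.

   (c) If $\mathcal C_t$ is empty or $\mathbf d^t$ is not positive, set $T=t$ and stop.
3. **Output:** $\sum_{m=1}^Tw_mh^m$, where $\mathbf w$ solves (1) for $t=T$.

---

The numbers $\widehat\gamma_t$ are nonincreasing and at least $g$. In particular the convex sets $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$ are nested. Note also that $\mathbf d^0$ minimizes $\Delta$ on $\mathcal C_0$.

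### 3.1 Iteration bound for SoftBoost

The following is Theorem 2 of [13]. The degenerate case $\nu=N$ is treated after the proof.

**Theorem 1** *Let $\delta>0$ and $1\le\nu<N$. SoftBoost stops at an iteration $T\le\lceil\frac2{\delta^2}\ln(N/\nu)\rceil$, and its output has soft margin $\rho_T^*\ge g-\delta$.*

*Proof.* Suppose $\mathbf p$ minimizes $\Delta$ on a convex subset of $\mathcal P^N$ that contains a positive distribution $\mathbf q$. Put $\mathbf v=\mathbf q-\mathbf p$, $\mathbf r(s)=\mathbf p+s\mathbf v$ and $\varphi(s)=\Delta(\mathbf r(s))$. Then $\varphi$ is continuous on $[0,1]$ and smallest at $s=0$. For $0<s\le1$ the distribution $\mathbf r(s)$ is positive, and since $\sum_nv_n=0$,

$$\varphi'(s)=\sum_nv_n\ln r_n(s),\qquad\varphi''(s)=\sum_n\frac{v_n^2}{r_n(s)}.\tag{3}$$

*The first derivative gives the margin.* Suppose the algorithm stops with $\rho_T^*<g-\delta$. By (2), some capped distribution has all $T$ edges strictly below $g-\delta\le\widehat\gamma_T-\delta$. Mixing in a little of $\mathbf d^0$ yields a positive $\mathbf q\in\mathcal C_T$. So the algorithm stopped because $\mathbf p=\mathbf d^T$ has a zero component. As $s\downarrow0$, each zero component contributes $q_n\ln(sq_n)\to-\infty$ to $\varphi'(s)$, while the other terms stay bounded. Thus $\varphi$ is strictly decreasing near $0$, a contradiction.

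*The second derivative gives the number of iterations.* Suppose iteration $t$ is completed without stopping. Then $\mathbf p=\mathbf d^{t-1}$ and $\mathbf q=\mathbf d^t$ are positive points of $\mathcal C_{t-1}$, so $\varphi$ is smooth on $[0,1]$ and $\varphi'(0)\ge0$. Write $\mathbf u=\mathbf u^t$. Steps (a) and (b) give $\mathbf p\cdot\mathbf u\ge\widehat\gamma_t$ and $\mathbf q\cdot\mathbf u\le\widehat\gamma_t-\delta$, so $\mathbf v\cdot\mathbf u\le-\delta$. For every $s\in[0,1]$, with $\mathbf r=\mathbf r(s)$,

$$0\le\sum_n\frac{(v_n+\delta u_nr_n)^2}{r_n}=\varphi''(s)+2\delta\,\mathbf v\cdot\mathbf u+\delta^2\sum_nr_nu_n^2\le\varphi''(s)-\delta^2.\tag{4}$$

Integrating twice gives $\Delta(\mathbf d^t)-\Delta(\mathbf d^{t-1})=\varphi(1)-\varphi(0)\ge\delta^2/2$. The same holds for all earlier iterations, so

$$\frac{t\delta^2}2\le\Delta(\mathbf d^t)=\sum_nd^t_n\ln(Nd^t_n)<\ln\frac N\nu.$$

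The last inequality holds because $0<d_n^t\le1/\nu$ for all $n$, and the smallest component is at most $1/N<1/\nu$. Hence the algorithm cannot continue past iteration $\lceil\frac2{\delta^2}\ln(N/\nu)\rceil$. $\square$

When $\nu=N$ we have $\mathcal C_0=\{\mathbf d^0\}$ and $\mathcal C_1=\emptyset$. The algorithm makes its one unavoidable oracle call and zero updates, and $\rho_1^*=\mathbf d^0\cdot\mathbf u^1\ge g$.

The proof uses only that $\widehat\gamma_t$ is nonincreasing and that $g\le\widehat\gamma_t\le\mathbf d^{t-1}\cdot\mathbf u^t$. It therefore also covers the variant in [13] where $g$ is known and replaces $\widehat\gamma_t$.

### 3.2 Comparison with earlier proofs

The Pythagorean inequality used in [13, 15] is obtained by differentiating the relative entropy to $\mathbf d^0$ along the segment from $\mathbf d^{t-1}$ to $\mathbf d^t$ and rewriting the result with a three-point identity. Pinsker's inequality is then a second-order estimate for another function, the relative entropy to $\mathbf d^{t-1}$. The two functions differ by an affine term, so the change of reference point is unnecessary.

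The $\ell_1$ norm is unnecessary as well. Both that proof and the strong convexity argument of level methods first bound the gain below by a squared distance, and then bound the distance below by the change in edge. Line (4) goes from the edge to the gain directly.

The proof above also settles two details. First, [13] justifies stopping at a zero component by the strict convexity of the objective and the fact that its unconstrained minimum is interior. These properties alone do not suffice. Take $N=3$, $\nu=1$, $\mathbf u^1=(1,0,-1)$ and $\delta=2/3$, so that $\widehat\gamma_1=0$. The squared Euclidean distance to $\mathbf d^0$ has both properties and is minimized on $\mathcal C_1$ at $(0,\frac13,\frac23)$, although $\rho_1^*=-1<\widehat\gamma_1-\delta$. The stopping rule is correct for the relative entropy because of the infinite slope visible in (3).

Second, the summation in [13] yields $T-1\le\frac2{\delta^2}\ln(N/\nu)$. When the right side is an integer, the stated bound requires the strict inequality proved above.

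## 4 Sharpness of the bound

Nothing in this section is needed for Theorem 1. We show that the estimate (4) loses nothing in the leading constant. The example rests on a binomial tail, as does Freund's analysis of boosting by majority [5].

**Theorem 2** *Theorem 1 becomes false if the constant $2$ is replaced by any $c<2$.*

*Proof.* Fix $0<\delta<1$ and an integer $k\ge1$. The examples are the $N=2^k$ points $x\in\{\pm1\}^k$, all labeled $+1$, and $h^m(x)$ is the $m$-th coordinate of $x$. The oracle returns the first of $h^1,\dots,h^k$ with nonnegative edge, or the zero hypothesis if there is none. It has guarantee $g=0$. Let $A=\{x:\sum_mh^m(x)<-\delta k\}$ and $\nu=|A|$, so that $1\le\nu<N$.

The uniform distribution on $A$ is capped, and by symmetry it gives every $h^m$ an edge below $-\delta$. By (2) and Theorem 1, the algorithm cannot stop while it has received only coordinate hypotheses.

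Suppose the first $t-1<k$ iterations produced $h^1,\dots,h^{t-1}$, each with edge $0$ when it was returned. Then $\mathcal C_{t-1}$ and $\Delta$ are invariant under flipping the $t$-th coordinate of the examples, and so is the unique minimizer $\mathbf d^{t-1}$. Under this distribution $h^t$ has edge $0$ and the earlier hypotheses have edge at most $-\delta$, so the oracle returns $h^t$. By induction $T>k$.

Now $\nu=\sum_{j<(1-\delta)k/2}\binom kj$, and Stirling's formula gives

$$\lim_{k\to\infty}\frac1k\ln\frac N\nu=\frac{(1+\delta)\ln(1+\delta)+(1-\delta)\ln(1-\delta)}2=\frac{\delta^2}2+O(\delta^4).$$

Given $c<2$, choose $\delta$ small and then $k$ large. Then $\lceil\frac c{\delta^2}\ln(N/\nu)\rceil\le k<T$. $\square$

## 5 Conclusion

The guarantee for SoftBoost follows from two facts about the relative entropy along a segment. Its slope is $-\infty$ where the segment leaves the boundary for the interior of the simplex, and its second derivative is at least $\delta^2$ if some edge drops by $\delta$ along the segment.

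Some quantitative estimate of the second kind is unavoidable. In the example of Section 4, Theorem 1 and $T>k$ give $|A|/2^k<e^{-k\delta^2/2}$, which is Hoeffding's bound [6] for a sum of $k$ independent random signs. Every proof of Theorem 1 therefore also proves that tail bound with its sharp constant. In the proof given here, this work is done by the single square in (4).
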